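\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\qf}[1]{\langle #1\rangle}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cG}{\mathcal G}
\newcommand{\cM}{\mathcal M}
\newcommand{\cL}{\mathcal L}
\newcommand{\cA}{\mathcal A}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\diag}{diag}

\title{Sharp Breakdown and Convergence Bounds for the Deterministic Approximation of Regime-Switching Stochastic Game-Theoretic Riccati Differential Equations}
\author{Claude}
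\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the algorithm that solves periodic regime-switching stochastic game-theoretic Riccati differential equations through deterministic subproblems. Its convergence was known, without a rate, under a feasibility hypothesis and stochastic detectability. We keep only the standard sign assumption on the weights and attach an index $\mu$ to the problem. Steps are counted in blocks whose length is at most the state dimension times the number of regimes. If $\mu>1$, the algorithm cannot complete more than $\pi/\arctan\sqrt{\mu-1}$ blocks. If $\mu=\cosh^{-2}\omega<1$, it converges to the minimal admissible solution, with relative error at most $\cosh^{-2}(h\omega)$ after $h$ blocks. Both bounds are optimal. The feasibility hypothesis implies $\mu<1$, and under it the limit is stabilizing exactly when the unobservable motions decay. Finally, suppose that the minimizing player can stabilize the system. At a small distance $\delta$ below the critical attenuation level, the algorithm then breaks down in $O(\delta^{-1/2})$ steps. At the same distance above it, relative accuracy $\varepsilon$ takes $O(\delta^{-1/2}\log(1/\varepsilon))$ steps.

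\noindent\textbf{Keywords:} Stochastic Game-Theoretic Riccati Differential Equations; Deterministic Approximation; Stabilizing Solutions; Finite Breakdown; Convergence Rate
\end{abstract}

\section{Introduction}

Zero-sum linear-quadratic games with multiplicative noise and Markovian switching lead to coupled game-theoretic Riccati differential equations (GTRDEs), whose quadratic terms are indefinite. On an infinite horizon the equilibrium strategies are built from the stabilizing solution. Dragan, Aberkane and Morozan \cite{DAM} gave conditions for its existence. The main ones are stochastic detectability and the non-emptiness of a set $\cA^\Sigma$ of strategies of the minimizing player.

Dragan and Aberkane \cite{DA17} computed this solution for $H_\infty$ problems by freezing the stochastic terms and solving deterministic equations; see \cite{AD23} for difference games. Wang \cite[Theorem 3.7]{Wang} extended the method to periodic regime-switching games. Under the two conditions above, that theorem shows that the iterates increase to the stabilizing solution. It gives no rate, and it needs a further detectability hypothesis at each step to identify the iterate as a stabilizing solution. It also says nothing when $\cA^\Sigma$ is empty, although one rarely knows in advance whether this is so. For one-player algebraic equations, Huang, Kuo, Li and Lin \cite[Theorem 3.5]{HKLL} proved R-linear convergence of the analogous iteration under a spectral radius hypothesis. Contraction estimates in the spirit of Birkhoff \cite{Bir} are known for Riccati flows and recursions \cite{LW,GQ,LZ}.

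This paper analyses the algorithm of \cite{Wang}, with exactly solved subproblems, under the periodicity and sign conditions of Assumption \ref{ass}. We obtain the following results.
\begin{itemize}
\item One number $\mu$ bounds the breakdown time when $\mu>1$ and the error when $\mu<1$. Neither feasibility nor detectability is assumed, and both bounds are optimal (Theorem \ref{main}, parts 1 and 2, and Section \ref{sec:ex}).
\item If $\cA^\Sigma\ne\emptyset$, then $\mu<1$, and one linear recursion bounds the error from both sides. Stochastic detectability is replaced by a strictly weaker condition (D), which is necessary and sufficient for the limit to be stabilizing. The stepwise hypotheses of \cite{Wang} are not needed (Theorem \ref{main}, parts 3 and 4).
\item If the minimizing player can stabilize the system, then $h$ steps locate the critical attenuation level to within $O(h^{-2})$. If (D) also holds, the algorithm converges when $\cA^\Sigma\neq\emptyset$ and breaks down when $\cA^\Sigma=\emptyset$, except possibly at the critical level itself (Theorem \ref{threshold}). This is a converse of Wang's theorem.
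\end{itemize}
To our knowledge, neither a breakdown bound nor a rate was available for this algorithm in the game setting. We claim neither in the borderline case $\mu=1$.

Several tools are borrowed. We derive a concavity inequality from monotonicity on block matrices, as Hansen and Pedersen \cite{HP} did for operator monotone functions. The sine weights in the breakdown bound are Fej\'er's, and the order $h^{-2}$ is familiar from extreme eigenvalues of Toeplitz matrices \cite{KMS}. The decay factor for $\mu<1$ has the form of Birkhoff's coefficient. Parallel sums and shorted operators are from \cite{AT}. Condition (D) is a version of exact detectability \cite{Damm,DA20}.

Section 2 sets up the equations and proves the preliminary results. Section 3 contains the main theorems. Section 4 shows their sharpness on exactly solvable games.

\section{Preliminary}

\subsection{Notation}
\begin{itemize}
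\item Matrix functions depend on the time $t$ and the regime $i\in\{1,\dots,N\}$. We usually omit these arguments, and inequalities hold for all $(t,i)$. Periodic means $\theta$-periodic in $t$, and periodic functions are regarded as defined on $\mathbb R$.
\item $X\qf{x}=x^\top Xx$. The set of continuous periodic $n\times n$ functions $Z\succeq0$ is $\cP$.
\item $X^\dagger$ is the Moore--Penrose inverse. For positive semidefinite matrices with the same kernel, $X\preceq X'$ is equivalent to $X^\dagger\succeq X'^\dagger$.
\item $u=(u_1,u_2)\in\mathbb R^{m_1}\times\mathbb R^{m_2}$ and $z=(x,u)$. Stable means exponentially stable in mean square.
\end{itemize}

\subsection{The Regime-Switching Stochastic GTRDEs}

Let $\eta_t$ be a Markov chain with generator $(q_{ij})$, independent of a standard Brownian motion $(w_1,\dots,w_r)$. With coefficients evaluated at $(t,\eta_t)$, the state satisfies
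\begin{equation}\label{sde}
dx=(A_0x+B_0u)\,dt+\sum_{k=1}^r(A_kx+B_ku)\,dw_k,\qquad B_k=(B_{k1}\ \ B_{k2}).
\end{equation}
Player 1 maximizes and Player 2 minimizes $\E\int_0^\infty Q\qf{z}\,dt$, where
\[
Q=\begin{pmatrix}M&L\\L^\top&R\end{pmatrix},\qquad L=(L_1\ \ L_2),\qquad R=\begin{pmatrix}R_{11}&R_{12}\\R_{12}^\top&R_{22}\end{pmatrix}.
\]
The following is the standing assumption of \cite{Wang}. It is in force throughout.

\begin{assumption}\label{ass}
The functions $A_k$, $B_k$ and $Q=Q^\top$ are continuous and periodic, $R_{22}\succ0$, and $M-L_2R_{22}^{-1}L_2^\top\succeq0$.
\end{assumption}

In particular $Q\qf z\ge0$ whenever $u_1=0$. Put $\hat A=A_0+\frac12q_{ii}I$, and define symmetric matrices by
\begin{align*}
\Pi[Z]\qf z&=\sum_{j\ne i}q_{ij}Z(t,j)\qf x+\sum_{k=1}^rZ(t,i)\qf{A_kx+B_ku},\\
\cG[X,Z]\qf z&=\dot X\qf x+2x^\top X(\hat Ax+B_0u)+\Pi[Z]\qf z,\qquad \cM[X,Z]=Q+\cG[X,Z].
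\end{align*}
We write $\cG[X]$ and $\cM[X]$ when $Z=X$. For two solutions $z,z'$ of \eqref{sde} under linear feedbacks, It\^o's formula gives
\begin{equation}\label{ito}
\tfrac{d}{dt}\,\E\,x'^\top Xx=\E\,z'^\top\cG[X]z .
\end{equation}
Let $M_Z,L_Z,R_Z$ be the blocks of $Q_Z=Q+\Pi[Z]$, and consider
\begin{equation}\label{ric}
\dot X+\hat A^\top X+X\hat A+M_Z-(XB_0+L_Z)R_Z^{-1}(XB_0+L_Z)^\top=0 .
\end{equation}
For a given $Z$ these are $N$ uncoupled deterministic equations. The \emph{stochastic GTRDEs} are \eqref{ric} with $Z=X$. For $Z\in\cP$ we have $R_{Z,22}\succ0$, and the \emph{sign condition} is
\begin{equation}\label{sign}
R_Z^\sharp:=R_{Z,11}-R_{Z,12}R_{Z,22}^{-1}R_{Z,12}^\top\prec0 .
\end{equation}
Let $F=-R_Z^{-1}(XB_0+L_Z)^\top$ be the gain, with block rows $F_1,F_2$. Equation \eqref{ric} says that
\begin{equation}\label{square}
\cM[X,Z]\qf z=R_Z\qf{u-Fx}.
\end{equation}
Under \eqref{sign}, this form is nonnegative when $u_1=F_1x$, and its minimum over $u_2$ is $R_Z^\sharp\qf{u_1-F_1x}\le0$.

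\begin{definition}
A solution $X$ of the stochastic GTRDEs is \emph{admissible} if $X\in\cP$ and $R_X^\sharp\prec0$. A solution is \emph{stabilizing} if $R_X^{-1}$ is bounded and \eqref{sde} is stable under $u=Fx$. For a given $Z$, a solution of \eqref{ric} is stabilizing if $\dot x=(\hat A+B_0F)x$ is exponentially stable for each $i$.
\end{definition}

The game \emph{at level} $\gamma\in\mathbb R$, denoted $\Sigma_\gamma$, has $R_{11}-\gamma I$ in place of $R_{11}$. Its weight is $Q^\gamma$, and $\Sigma=\Sigma_0$. In $H_\infty$ problems $\gamma$ is, up to a shift, the squared attenuation level. Assumption \ref{ass} holds at every level.

\subsection{Some Preliminary Results}

The set $\cA^\Sigma$ of \cite{DAM,Wang} consists of the continuous periodic pairs $(K,W)$ with two properties. First, \eqref{sde} is stable under $u=(0,Kx)$. Second, the Riccati equation of Player 1 obtained by substituting $u_2=Kx+Wu_1$ has a bounded stabilizing solution with negative definite control weight. We use this set only through the following form of the stochastic bounded real lemma.

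\begin{proposition}[{\cite[Proposition 3.5]{Wang}; see also \cite{DMS}}]\label{brl}
$(K,W)\in\cA^\Sigma$ if and only if there are a periodic $C^1$ function $Y\succ0$ and $\epsilon>0$ such that
\begin{equation}\label{lmi}
\cM[Y]\qf z\le-\epsilon\,(|x|^2+|u_1|^2)\quad\text{whenever }u_2=Kx+Wu_1 .
\end{equation}
\end{proposition}

We also need two standard facts about \eqref{sde} under a continuous periodic feedback $u=Fx$; see \cite[Chapters 2 and 3]{DMS}.
\begin{itemize}
\item[(S1)] If the system is stable, there is a periodic $C^1$ function $Y_1\succ0$ with $\cG[Y_1]\qf{(x,Fx)}=-|x|^2$.
\item[(S2)] If it is not stable, there are $\lambda\ge1$ and a solution, with random initial data, whose moments $\Xi(t,i)=\E[xx^\top\mathbf 1_{\eta_t=i}]$ satisfy $\Xi(l\theta)=\lambda^l\,\Xi(0)\ne0$ for $l=0,1,\dots$.
\end{itemize}
Fact (S2) is the Perron--Frobenius theorem for the monodromy operator of the moment equation, which preserves the positive semidefinite cone.

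The next lemma is the deterministic case of results in \cite{DAM}. It concerns any continuous periodic system $\dot x=Ax+Bu$ with two players. A \emph{weight} is a matrix function $Q'$ with the properties required of $Q$ in Assumption \ref{ass}. If its control block $R'$ satisfies the sign condition, its Riccati equation is $\dot X+H(Q',X)=0$, where
\[
H(Q',X)\qf x=\max_{u_1}\min_{u_2}\{2x^\top X(Ax+Bu)+Q'\qf z\}.
\]
We call $Q'$ \emph{solvable} if it satisfies the sign condition and this equation has a solution $X\succeq0$ on $[0,\infty)$.

\begin{lemma}\label{comp}
\textup{(i)} Let the weight $Q'$ satisfy the sign condition, and let $Y\succeq0$ satisfy $\dot Y+H(Q',Y)\preceq0$ on $[0,\infty)$. Then the solutions $X_\tau$ with $X_\tau(\tau)=0$ exist on $[0,\tau]$. As $\tau\to\infty$ they increase to a periodic solution $X$ with $0\preceq X\preceq Y$, which is the minimal positive semidefinite solution.

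\textup{(ii)} If $Q'\preceq Q''$ are weights and $Q''$ is solvable, then $Q'$ is solvable, and the minimal solutions satisfy $X'\preceq X''$.
\end{lemma}

\begin{proof}
Write $H(Q',X)=A'^\top X+XA'+H(Q',0)-XGX$. Taking $u_1=0$ shows that $H(Q',0)\succeq0$. Suppose that $\dot X_1+H(Q',X_1)\preceq\dot X_2+H(Q',X_2)$. Then $\Delta=X_1-X_2$ satisfies $\dot\Delta+D^\top\Delta+\Delta D\preceq0$ with $D=A'-\frac12G(X_1+X_2)$. So $\Delta\succeq0$ propagates backwards in time.

Hence $0\preceq X_\tau\preceq Y$, there is no blow-up, and $X_\tau$ increases with $\tau$. The limit solves the equation by dominated convergence. It is periodic because $X_{\tau+\theta}(t+\theta)=X_\tau(t)$, and minimal because it does not depend on $Y$. For (ii), the Schur complement in \eqref{sign} and the function $H$ are monotone in the weight, so (i) applies with $Y=X''$.
\end{proof}

\begin{lemma}\label{split}
Let $X_0,X_1,X_2$ be periodic, symmetric and $C^1$. Suppose that, for all $t,i,a,b$,
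\[
X_0\qf{a+b}\le X_1\qf a+X_2\qf b,\qquad Z_0\qf{a+b}\le Z_1\qf a+Z_2\qf b .
\]
If the first inequality is an equality at $(t,i,a,b)$, then at this $(t,i)$
\[
\cG[X_0,Z_0]\qf{z'+z''}\le\cG[X_1,Z_1]\qf{z'}+\cG[X_2,Z_2]\qf{z''}
\]
for all $z',z''$ with state components $a,b$.
\end{lemma}

\begin{proof}
The difference of the two sides of the first inequality is minimal at $(t,a,b)$. Hence $\dot X_0\qf{a+b}=\dot X_1\qf a+\dot X_2\qf b$ and $X_0(a+b)=X_1a=X_2b$. So the terms containing $X_0,X_1,X_2$ agree. The second inequality compares the terms containing $\Pi$.
\end{proof}

\section{The Main Results}

\subsection{The Algorithm and Its Index}

Let $Z\in\cP$. We say that $TZ$ \emph{exists} if, for each $i$, the weight $Q_Z(\cdot,i)$ is solvable for the system $\dot x=\hat Ax+B_0u$. Then $TZ\in\cP$ denotes the minimal positive semidefinite solution of \eqref{ric}. The algorithm of \cite{Wang} is
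\[
X^{(0)}=0,\qquad X^{(h+1)}=TX^{(h)} .
\]
It \emph{breaks down} if some iterate does not exist. By Lemma \ref{comp}, if $0\preceq Z\preceq Z'$ and $TZ'$ exists, then $TZ$ exists and $TZ\preceq TZ'$. So the iterates increase for as long as they exist.

The iterates may be singular, and we first identify their kernels. Put
\[
K_0=-R_{22}^{-1}L_2^\top,\qquad Jx=(x,0,K_0x),\qquad A_k^0=A_k+B_{k2}K_0 .
\]
Let $\Phi_i(t,s)$ be the transition matrix of $A_0^0(\cdot,i)+\frac12q_{ii}I$. Set $\cN_0=\mathbb R^n$. Let $\cN_{h+1}(s,i)$ consist of those $x_0$ for which $x=\Phi_i(t,s)x_0$ satisfies, for all $t\ge s$,
\begin{equation}\label{ker}
QJx=0,\qquad A_k^0x\in\cN_h(t,i)\ \ (1\le k\le r),\qquad x\in\cN_h(t,j)\ \ (j\ne i,\ q_{ij}>0).
\end{equation}
These subspaces are periodic, decrease with $h$, and do not depend on the level. For $t\ge s$ we have $\Phi_i(t,s)\cN_h(s,i)\subseteq\cN_h(t,i)$. Periodicity forces equality, so $\dim\cN_h(t,i)$ does not depend on $t$.

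Hence there is a least $p\ge1$ with $\cN_{p+1}=\cN_p=:\cN$, and $p\le nN$. If $M-L_2R_{22}^{-1}L_2^\top\succ0$, then $\cN=\{0\}$ and $p=1$. We put
\[
S=T^p,\qquad \cP_\cN=\{Z\in\cP:\ker Z=\cN\}.
\]

\begin{lemma}\label{kernel}
\textup{(i)} If $\ker Z=\cN_h$ and $TZ$ exists, then $\ker TZ=\cN_{h+1}$, and the gain satisfies $(x,Fx)=Jx$ on $\cN_{h+1}$. In particular $\ker X^{(h)}=\cN_h$, and $T$ preserves $\cP_\cN$.

\textup{(ii)} Suppose that $TY$ exists, and that all iterates exist and satisfy $X^{(h)}\preceq Y$. Then they converge uniformly to the minimal admissible solution $X_*$. Moreover $X_*\in\cP_\cN$ and $TX_*=X_*$. This applies whenever an admissible solution $Y$ exists.
\end{lemma}

\begin{proof}
(i) Write \eqref{ric} as $\dot X+A_Z^\top X+XA_Z+H_Z-XGX=0$, where
\[
A_Z=\hat A-B_0R_Z^{-1}L_Z^\top,\qquad H_Z=H(Q_Z,0)\succeq0,\qquad G=B_0R_Z^{-1}B_0^\top .
\]
For $z=(x,-R_Z^{-1}L_Z^\top x)$ we have $Q_Zz=(H_Zx,0)$.

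Suppose that $H_Zx=0$. The strictly concave function $u_1\mapsto\min_{u_2}Q_Z\qf{(x,u)}$ has maximum $0$ and is nonnegative at $0$. So $z$ has $u_1=0$. Then $Q\qf z$ and $\Pi[Z]\qf z$ are nonnegative with sum $0$. Since $\Pi[Z]\succeq0$, we get $\Pi[Z]z=0$ and then $Qz=0$. The last block row of $Qz=0$ gives $z=Jx$, so \eqref{ker} holds. Conversely, \eqref{ker} gives $Q_ZJx=0$, hence $z=Jx$ and $H_Zx=0$. In either case $A_Zx=(A_0^0+\frac12q_{ii}I)x$.

Let $X=TZ$ and $X(s,i)x_0=0$. Along $\dot x=(A_Z-\frac12GX)x$, $x(s)=x_0$, we have $\frac d{dt}X\qf x=-H_Z\qf x$. Thus $Xx=0$ and $H_Zx=0$ for $t\ge s$. It follows that $x=\Phi_i(t,s)x_0$, that $x_0\in\cN_{h+1}(s,i)$, and that $(x,Fx)=Jx$.

Conversely, let $x_0\in\cN_{h+1}(s,i)$ and $x=\Phi_i(t,s)x_0$. Then $y=X_\tau x$ solves $\dot y=(X_\tau G-A_Z^\top)y$ with $y(\tau)=0$. So $y=0$, and $\tau\to\infty$ gives $X(s,i)x_0=0$.

(ii) Every symmetric matrix between $R$ and $R_Y$ is invertible, so by compactness the inverses of $R_{X^{(h)}}$ are uniformly bounded. Hence so are the derivatives $\dot X^{(h)}$. The increasing sequence therefore converges uniformly, and its limit $X_*$ is an admissible solution with kernel $\bigcap_h\cN_h=\cN$. Every admissible solution $X$ satisfies $TX\preceq X$, so all iterates exist and lie below it. Finally $X^{(h+1)}\preceq TX_*\preceq X_*$, which gives $TX_*=X_*$.
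\end{proof}

Consider \eqref{sde} under $u=(0,K_0x)$. We call a solution \emph{unobservable} if $x(0)\in\cN(0,\eta_0)$. Such a solution stays in $\cN(t,\eta_t)$. Indeed, while the chain remains in $i$ after a time $s$, the process $\Phi_i(t,s)^{-1}x(t)$ solves a linear equation whose coefficients leave $\cN(s,i)$ invariant. At a jump from $i$ to $j$ we have $\cN(t,i)\subseteq\cN(t,j)$. Our detectability condition is:
\begin{itemize}
\item[(D)] Every unobservable solution satisfies $\E|x(t)|^2\to0$.
\end{itemize}
It does not depend on the level. Let $C^\top C=M-L_2R_{22}^{-1}L_2^\top$. \emph{Stochastic detectability} means that, for some continuous periodic $\Theta$, the system with drift matrix $A_0^0+\Theta C$ and noise matrices $A_1^0,\dots,A_r^0$ is stable. It implies (D), because $QJx=0$ implies $Cx=0$.

\begin{definition}
Suppose that $X^{(p)}$ exists. For $Z\in\cP_\cN$ put $\Lambda(Z)=(X^{(p)})^\dagger-Z^\dagger$. The \emph{index} of the game is
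\[
\mu=\inf\{\nu>0:\ \Lambda(SY)\preceq\nu\Lambda(Y)\ \text{ for some }Y\in\cP_\cN\text{ such that }SY\text{ exists}\}.
\]
We put $\mu=\infty$ if this set is empty or $X^{(p)}$ does not exist.
\end{definition}

Note that $Z\preceq Z'$ is equivalent to $\Lambda(Z)\preceq\Lambda(Z')$, that $\Lambda(X^{(p)})=0$, and that $\Lambda(SY)\succeq0$. Testing a trial function $Y$ takes only $p$ steps of the algorithm.

\subsection{Breakdown and Convergence of the Iterative Sequence}

The map $T$ is in general neither convex nor concave. The following inequalities for harmonic means take the place of concavity. We write $T_\gamma$ and $S_\gamma$ for the maps at level $\gamma$.

\begin{proposition}\label{mix}
Let $\ell\ge2$, let $v\in\mathbb R^\ell$ be a unit vector, and let $Z_1,\dots,Z_\ell\in\cP_\cN$. Put $Z=(\sum_jv_j^2Z_j^\dagger)^\dagger$.
\begin{enumerate}
\item[(i)] If all $SZ_j$ exist, then $SZ$ exists, and for every $c\in\mathbb R^\ell$ with $v^\top c=1$,
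\[
\Lambda(Z)=\sum_jv_j^2\Lambda(Z_j),\qquad \Lambda(SZ)\preceq\sum_jc_j^2\Lambda(SZ_j).
\]
\item[(ii)] If all $S_{\gamma_j}Z_j$ exist and $\gamma>\sum_jv_j^2\gamma_j$, then $S_\gamma Z$ exists and $(S_\gamma Z)^\dagger\succeq\sum_jv_j^2(S_{\gamma_j}Z_j)^\dagger$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $P=vv^\top$ and $P^\perp=I-P$. In case (i) take $\gamma=\gamma_0=\gamma_j=0$. In case (ii) take $\gamma_0$ large. In both cases
\begin{equation}\label{levels}
\gamma P+\gamma_0P^\perp\succeq\diag(\gamma_1,\dots,\gamma_\ell).
\end{equation}

\emph{Step 1.} We claim the following for arbitrary $U,U_0,\dots,U_\ell\in\cP$. Suppose that $T_{\gamma_j}U_j$ exists for $1\le j\le\ell$ and that
\begin{equation}\label{block}
P\otimes U+P^\perp\otimes U_0\preceq\diag(U_1,\dots,U_\ell).
\end{equation}
Then $T_\gamma U$ and $T_{\gamma_0}U_0$ exist, and \eqref{block} holds for $T_\gamma U,T_{\gamma_0}U_0,\dots,T_{\gamma_\ell}U_\ell$.

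Fix $i$ and take $\ell$ copies of $\dot x=\hat Ax+B_0u$, with Player 1 controlling every copy of $u_1$. For this system consider
\[
Q'=P\otimes Q_U^\gamma+P^\perp\otimes Q_{U_0}^{\gamma_0},\qquad Q''=\diag(Q_{U_1}^{\gamma_1},\dots,Q_{U_\ell}^{\gamma_\ell}).
\]
Each term of $\Pi[U]$ is a congruence $D^\top U(t,j)D$ with $D$ independent of $U$. Applying the congruences $I\otimes D$ to \eqref{block} and using \eqref{levels}, we get $Q'\preceq Q''$.

Let $O$ be an orthogonal matrix with $Ov=e_1$. The substitution $O\otimes I$ preserves the dynamics and the controls of each player. It turns $Q'$ into $\diag(Q_U^\gamma,Q_{U_0}^{\gamma_0},\dots,Q_{U_0}^{\gamma_0})$, so $Q'$ is a weight. By the construction in Lemma \ref{comp}(i), a block diagonal weight is solvable exactly when its blocks are, and its minimal solution is formed from theirs. The claim now follows from Lemma \ref{comp}(ii).

\emph{Step 2.} On $\cN^\perp$ put $B=v^\top\otimes I$ and $D=\diag(Z_j)$. Then $BD^{-1}B^\top=Z^{-1}$, so $Z^{1/2}BD^{-1/2}$ is a contraction and $B^\top ZB\preceq D$. This is \eqref{block} for $Z,0,Z_1,\dots,Z_\ell$. Apply Step 1 $p$ times. By Lemma \ref{kernel}, all the resulting matrices have kernel $\cN$. Inverting on $\cN^\perp$ gives
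\begin{equation}\label{inv}
P\otimes(S_\gamma Z)^\dagger+P^\perp\otimes(S_{\gamma_0}0)^\dagger\succeq\diag\big((S_{\gamma_j}Z_j)^\dagger\big).
\end{equation}
Evaluation at $v\otimes x$ proves (ii). In case (i), subtract \eqref{inv} from $I\otimes(X^{(p)})^\dagger$. This gives $P\otimes\Lambda(SZ)\preceq\diag(\Lambda(SZ_j))$, which we evaluate at $c\otimes x$. The formula for $\Lambda(Z)$ is immediate.
\end{proof}

\begin{proposition}\label{feas}
Let $Y$ be as in Proposition \ref{brl}, and put $\hat Y\qf x=\min_{y\in\cN}Y\qf{x+y}$. There are $\alpha,\beta\in(0,1)$ such that $TY\preceq(1-\beta)Y$ and $X^{(p)}\succeq\alpha\hat Y$. For any such $\alpha,\beta$,
\begin{equation}\label{margin}
(S\hat Y)^\dagger-\hat Y^\dagger\succeq\alpha\beta\,(X^{(p)})^\dagger,\qquad\text{and hence}\qquad\mu\le1-\alpha\beta .
\end{equation}
\end{proposition}

\begin{proof}
Taking $x=0$ in \eqref{lmi} gives $R_Y^\sharp\prec0$. For small $\beta$, the form $\cM[(1-\beta)Y,Y]$ is still nonpositive when $u_2=Kx+Wu_1$. Lemma \ref{comp}(i) then gives $TY\preceq(1-\beta)Y$, and so all iterates exist. Both $\hat Y$ and $X^{(p)}$ lie in $\cP_\cN$, so $\alpha$ exists by compactness.

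Since $\hat Y\preceq Y$, the function $S\hat Y$ exists and is at most $(1-\beta)Y$. Its kernel is $\cN$, so $S\hat Y\preceq(1-\beta)\hat Y$. Therefore
\[
\Lambda(\hat Y)-\Lambda(S\hat Y)=(S\hat Y)^\dagger-\hat Y^\dagger\succeq\beta\hat Y^\dagger\succeq\alpha\beta(X^{(p)})^\dagger\succeq\alpha\beta\Lambda(\hat Y).\qedhere
\]
\end{proof}

When $X_*$ exists, let $F_*$ be its gain. Whenever the integral converges, define
\begin{equation}\label{lin}
(\cL Z)(s,i)\qf{x_0}=\int_s^\infty\Pi[Z](t,i)\qf{(x,F_*x)}\,dt,\qquad \dot x=(\hat A+B_0F_*)(t,i)\,x,\quad x(s)=x_0 .
\end{equation}
The operator $\cL$ is linear and order preserving.

\begin{theorem}\label{main}
Let Assumption \ref{ass} hold.
\begin{enumerate}
\item[1.] If $X^{(ph)}$ exists for some $h\ge3$, then
\begin{equation}\label{break}
\mu\le\frac1{\cos^2(\pi/h)} .
\end{equation}
Thus, if $\mu>1$, then $X^{(ph)}$ does not exist for any integer $h>\pi/\arctan\sqrt{\mu-1}$.
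\item[2.] If $\mu<1$, all iterates exist and increase uniformly to the minimal admissible solution $X_*$. With $\omega\in(0,\infty]$ defined by $\mu=\cosh^{-2}\omega$,
\begin{equation}\label{rate}
0\preceq X_*-X^{(ph)}\preceq\frac{X_*}{\cosh^2(h\omega)}\qquad(h\ge1).
\end{equation}
\end{enumerate}
If in addition $\cA^\Sigma\ne\emptyset$, the following hold.
\begin{enumerate}
\item[3.] We have $\mu<1$ and, with $\beta$ from Proposition \ref{feas},
\[
\beta\,\cL^hX_*\preceq X_*-X^{(h)}\preceq\frac\mu{1-\mu}\,\cL^{h-p}X_*\qquad(h\ge p).
\]
\item[4.] $X_*$ is stabilizing if and only if \textup{(D)} holds. In that case it is the only bounded stabilizing solution, and $X^{(h)}$ is a stabilizing solution of its deterministic subproblem for all $h\ge p$. Under stochastic detectability the last statement holds for all $h\ge1$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Part 1.} Put $\phi=\pi/h$ and $v_j=\sqrt{2/h}\,\sin j\phi$. Then $v_0=v_h=0$ and $\sum_{j=1}^{h-1}v_j^2=1$. Multiplying $v_{j-1}+v_{j+1}=2v_j\cos\phi$ by $v_j$ and summing gives $\sum_{j=1}^{h-1}v_jv_{j+1}=\cos\phi$.

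Apply Proposition \ref{mix}(i) with $Z_j=X^{(pj)}$ and $c_j=v_{j+1}/\cos\phi$ for $1\le j\le h-1$. Since $v_h=0$ and $\Lambda(X^{(p)})=0$,
\[
\Lambda(SZ)\preceq\frac1{\cos^2\phi}\sum_{j=1}^{h-1}v_{j+1}^2\Lambda(X^{(p(j+1))})=\frac1{\cos^2\phi}\sum_{j=1}^{h-1}v_j^2\Lambda(X^{(pj)})=\frac{\Lambda(Z)}{\cos^2\phi}.
\]
This proves \eqref{break}, which can be written as $\mu-1\le\tan^2(\pi/h)$.

\emph{Part 2.} Take $Y\in\cP_\cN$ and $\nu=\cosh^{-2}\psi<1$, $\psi>0$, with $\Lambda(SY)\preceq\nu\Lambda(Y)$. Then $\Lambda(Y)\succeq0$, so $SY\preceq Y$. Hence all iterates and all $S^hY$ exist, and $X^{(p(h+l))}\preceq S^hY$ for $h,l\ge0$. Lemma \ref{kernel}(ii) gives the convergence, and $X_*\preceq S^hY$.

Put $s_h=\tanh h\psi$. We show by induction that
\begin{equation}\label{ind}
\Lambda(S^hY)\preceq s_h^2\Lambda(X^{(ph)})+(1-s_h^2)\Lambda(Y).
\end{equation}
For $h=1$ this is the choice of $Y$. Given \eqref{ind}, apply Proposition \ref{mix}(i) with $Z_1=X^{(ph)}$, $Z_2=Y$ and
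\[
v=\Big(s_h,\ \frac1{\cosh h\psi}\Big),\qquad c=\Big(s_{h+1},\ \frac{\cosh\psi}{\cosh(h+1)\psi}\Big).
\]
The subtraction formula for $\cosh$ gives $v^\top c=1$. Inequality \eqref{ind} says that $S^hY\preceq Z$. Therefore
\[
\Lambda(S^{h+1}Y)\preceq\Lambda(SZ)\preceq s_{h+1}^2\Lambda(X^{(p(h+1))})+c_2^2\,\nu\Lambda(Y).
\]
Since $c_2^2\nu=1-s_{h+1}^2$, the induction is complete.

By \eqref{ind}, $(S^hY)^\dagger\succeq s_h^2(X^{(ph)})^\dagger$. Hence $X^{(ph)}\succeq s_h^2S^hY\succeq s_h^2X_*$. Letting $\nu\to\mu$ proves \eqref{rate}.

\emph{Part 3.} Let $Y,K,W$ satisfy \eqref{lmi}. By Proposition \ref{feas}, $\mu<1$ and $X_*\preceq(1-\beta)Y$. Put $E_h=X_*-X^{(h)}$ and define the parallel sum
\[
V_h\qf x=\min_{a+b=x}\{E_h\qf a+(Y-X_*)\qf b\}.
\]
The minimum is attained at $b=(Y-X^{(h)})^{-1}E_hx$. So $V_h$ is $C^1$, $0\preceq V_h\preceq E_h$, and
\[
V_0=X_*-X_*Y^{-1}X_*\succeq\beta X_* .
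\]

Let either $g=h+1$ or $g=h=0$. In both cases $\cM[X^{(g)},X^{(h)}]$ is nonnegative on a subspace $\{u_1=F_1'x\}$. This follows from \eqref{square} in the first case and holds with $F_1'=0$ in the second.

Fix $z=(x,u)$ with $u=F_*x$, and let $x=a+b$ be the optimal splitting for $V_g$. Put
\[
u_1''=u_1-F_1'a,\qquad z''=(b,\,u_1'',\,Kb+Wu_1''),\qquad z'=z-z''.
\]
Then $z'$ lies in that subspace. By \eqref{square}, $\cM[X_*]z=0$, so $\cM[X_*]\qf{z'}=\cM[X_*]\qf{z''}$. Lemma \ref{split} now gives
\begin{equation}\label{lyap}
\begin{aligned}
\cG[V_g,V_h]\qf z&\le\cG[E_g,E_h]\qf{z'}+\cG[Y-X_*]\qf{z''}\\
&=\cM[Y]\qf{z''}-\cM[X^{(g)},X^{(h)}]\qf{z'}\le-\epsilon|b|^2 .
\end{aligned}
\end{equation}
For $g=h=0$ we have $b=Y^{-1}X_*x$. The rank of $X_*(\cdot,i)$ is constant, so its nonzero eigenvalues are bounded away from zero. Hence, for some $\epsilon'>0$,
\begin{equation}\label{decay}
\cG[V_0]\qf{(x,F_*x)}\le-\epsilon'V_0\qf x .
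\end{equation}

Along the trajectory in \eqref{lin} we have $\cG[X,Z]\qf z=\frac d{dt}X\qf x+\Pi[Z]\qf z$. By \eqref{decay}, $V_0\qf x$ and $X_*\qf x$ decay exponentially along it, and $\cL V_0\preceq V_0$. So $\cL$ is defined on, and preserves, the set of $Z\in\cP$ dominated by a multiple of $X_*$. Integrating \eqref{lyap} with $g=h+1$ gives $V_{h+1}\succeq\cL V_h$. Hence $E_h\succeq V_h\succeq\beta\cL^hX_*$.

For the upper bound let $h\ge p$ and $U_h=X_*(X^{(h)})^\dagger X_*-X_*$. This function is $C^1$ because the rank is constant. By \eqref{rate}, $X^{(h)}\succeq(1-\mu)X_*$, so $U_h\preceq\frac\mu{1-\mu}X_*$. Expanding both sides verifies the identity
\[
U_h\qf x+X_*\qf y-E_h\qf{x+y}=X^{(h)}\qf{x+y-(X^{(h)})^\dagger X_*x}\ge0 .
\]
In particular $E_h\preceq U_h$.

Given $z=(x,F_*x)$, choose $y$ so that this expression vanishes for the index $h+1$. By \eqref{square}, we can choose $z'=(y,0,u_2')$ with $\cM[X^{(h+1)},X^{(h)}]\qf{z+z'}\le0$. Lemma \ref{split} and $\cM[X_*]z=0$ give
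\begin{align*}
\cG[U_{h+1},U_h]\qf z&\ge\cG[E_{h+1},E_h]\qf{z+z'}-\cG[X_*]\qf{z'}\\
&=Q\qf{z'}-\cM[X^{(h+1)},X^{(h)}]\qf{z+z'}\ge0 .
\end{align*}
Since $U_{h+1}\qf x\to0$ along the trajectory, integration gives $U_{h+1}\preceq\cL U_h$. Thus $E_h\preceq\cL^{h-p}U_p$, which proves the upper bound.

\emph{Part 4.} By Lemma \ref{kernel}, $(x,F_*x)=Jx$ on $\cN=\ker X_*$. So the closed-loop solutions starting in $\ker X_*$ are exactly the unobservable solutions. Hence (D) is necessary.

Suppose that the closed loop is not stable, and take the solution in (S2). By \eqref{ito} and \eqref{decay},
\[
\lambda^l\,\E V_0\qf{x(0)}=\E V_0\qf{x(l\theta)}\to0 .
\]
So $x(0)\in\ker V_0=\cN$ almost surely. This unobservable solution does not decay, and (D) fails.

For uniqueness, let $X,X'$ be bounded stabilizing solutions. Let $z,z'$ be their closed-loop solutions starting from $(s,i,x_0)$. Then $\cM[X]z=0$ and $\cM[X']z'=0$. By \eqref{ito}, both $X(s,i)\qf{x_0}$ and $X'(s,i)\qf{x_0}$ equal $\E\int_s^\infty z'^\top Qz\,dt$.

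Finally, the subproblem for $X^{(h)}(\cdot,i)$ is itself a game satisfying Assumption \ref{ass}, with one regime and no noise. Since $X^{(h-1)}\preceq Y$, the function $Y(\cdot,i)$ satisfies \eqref{lmi} for it. By what we have just proved, $X^{(h)}(\cdot,i)$ is stabilizing if its closed-loop solutions starting in its kernel decay. By Lemma \ref{kernel}, these are $\Phi_i(t,0)x_0$ with $x_0\in\cN_h(0,i)$.

Let $x$ solve \eqref{sde} under $u=(0,K_0x)$, with $x(0)=x_0$ and $\eta_0=i$. The chain makes no jump before time $t$ with probability $e^{q_{ii}t}$. Jensen's inequality on that event gives
\begin{equation}\label{nojump}
|\Phi_i(t,0)x_0|^2\le\E|x(t)|^2 .
\end{equation}
For $h\ge p$ the right side tends to zero by (D). Under stochastic detectability, the same inequality for the system with output injection shows that $A_0^0+\Theta C+\frac12q_{ii}I$ is exponentially stable. Since $C\Phi_i(t,0)x_0=0$ for $x_0\in\cN_1(0,i)$, this covers all $h\ge1$.
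\end{proof}

\begin{remark}\label{reading}
Parts 2--4 contain \cite[Theorem 3.7]{Wang}. There the detectability hypothesis is written with the shifted drift $A_0^0+\frac12q_{ii}I$. We read the shift as the diagonal part of the generator, which gives the usual notion stated above. If the shift were added on top of the full generator, that theorem would fail; see Example \ref{ex3}.
\end{remark}

\subsection{The Critical Level and a Converse}

We now relate the index to the level. We say that \emph{Player 2 can stabilize the system} if \eqref{sde} is stable under $u=(0,Kx)$ for some continuous periodic $K$. This is necessary for $\cA^{\Sigma_\gamma}$ to be non-empty at any level. Let $\mu(\gamma)$ be the index of $\Sigma_\gamma$. The \emph{critical level} is
\[
\gamma_*=\inf\{\gamma:\ \text{the stochastic GTRDEs of }\Sigma_\gamma\text{ have an admissible solution}\}.
\]

\begin{theorem}\label{threshold}
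Let Assumption \ref{ass} hold, and suppose that Player 2 can stabilize the system. Then $\gamma_*$ is finite, $\cA^{\Sigma_\gamma}\neq\emptyset$ for all large $\gamma$, and $\cA^{\Sigma_\gamma}\neq\emptyset$ implies $\gamma>\gamma_*$. Fix $\bar\gamma$ with $\cA^{\Sigma_{\bar\gamma}}\ne\emptyset$, take $\alpha,\beta$ from Proposition \ref{feas} at that level, and put $\sigma=\alpha\beta/(\bar\gamma-\gamma_*)$.
\begin{enumerate}
\item[1.] If $\gamma<\gamma_*$, then $\mu(\gamma)\ge1+\sigma(\gamma_*-\gamma)$. The algorithm at level $\gamma$ breaks down, and $X^{(ph)}$ does not exist for any integer $h>\pi/\arctan\sqrt{\sigma(\gamma_*-\gamma)}$.
\item[2.] If $\gamma_*<\gamma\le\bar\gamma$, then $\mu(\gamma)\le1-\sigma(\gamma-\gamma_*)$. The algorithm at level $\gamma$ converges, and
\[
0\preceq X_*-X^{(ph)}\preceq4\exp\big(-2h\sqrt{\sigma(\gamma-\gamma_*)}\big)\,X_* .
\]
\item[3.] If \textup{(D)} holds, then $\cA^{\Sigma_\gamma}\ne\emptyset$ if and only if $\gamma>\gamma_*$. At these levels the limit is the stabilizing solution.
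\end{enumerate}
In particular, let $\gamma_{(h)}$ be the infimum of the levels at which $X^{(ph)}$ exists. Then
\[
0\le\gamma_*-\gamma_{(h)}\le\sigma^{-1}\tan^2(\pi/h)\qquad(h\ge3).
\]
\end{theorem}

\begin{proof}
Let $K$ be stabilizing, let $Y_1$ be given by (S1), and let $W$ be continuous and periodic. By Young's inequality there is $c_1>0$ such that
\begin{equation}\label{y1}
\cG[Y_1]\qf z\le-\tfrac12|x|^2+c_1|u_1|^2\quad\text{whenever }u_2=Kx+Wu_1 .
\end{equation}
So a large multiple of $Y_1$ satisfies \eqref{lmi} at all large levels. If \eqref{lmi} holds at level $\gamma$, it holds at slightly lower levels, and Theorem \ref{main} gives $\gamma>\gamma_*$. An admissible solution at level $\gamma$ forces $R_{11}-R_{12}R_{22}^{-1}R_{12}^\top\prec\gamma I$. Hence $\gamma_*$ is finite.

\emph{An interpolation inequality.} Let $\gamma<\gamma'\le\bar\gamma$ and $\mu(\gamma)\le1+\delta$ with $\delta\ge0$. Put
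\[
\tau=\frac{\gamma'-\gamma}{\bar\gamma-\gamma},\qquad\kappa=\tau\alpha\beta-(1-\tau)\delta .
\]
We claim that
\begin{equation}\label{interp}
\kappa>0\quad\Longrightarrow\quad\mu(\gamma')\le1-\kappa .
\end{equation}
By continuity it suffices to prove this with $\tau$ slightly decreased and $\delta$ slightly increased. Then $\gamma'>(1-\tau)\gamma+\tau\bar\gamma$, and some $Y\in\cP_\cN$ satisfies $\Lambda_\gamma(S_\gamma Y)\preceq(1+\delta)\Lambda_\gamma(Y)$.

Put $D=(S_{\bar\gamma}0)^\dagger$. The iterates decrease as the level increases, so all values of $\Lambda_\gamma$ and $\Lambda_{\gamma'}$ are at most $D$. Thus
\[
(S_\gamma Y)^\dagger-Y^\dagger\succeq-\delta\Lambda_\gamma(Y)\succeq-\delta D .
\]
Let $\hat Y$ be the function in \eqref{margin} at level $\bar\gamma$, and put $Z=((1-\tau)Y^\dagger+\tau\hat Y^\dagger)^\dagger$. Proposition \ref{mix}(ii) gives
\[
\Lambda_{\gamma'}(Z)-\Lambda_{\gamma'}(S_{\gamma'}Z)=(S_{\gamma'}Z)^\dagger-Z^\dagger\succeq\kappa D\succeq\kappa\Lambda_{\gamma'}(Z).
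\]
This proves \eqref{interp}.

\emph{Part 1.} We may assume that $\delta=\max\{\mu(\gamma)-1,0\}$ is finite. For $\gamma<\gamma'<\gamma_*$, part 2 of Theorem \ref{main} forces $\mu(\gamma')\ge1$. So $\kappa\le0$ by \eqref{interp}, that is,
\[
\delta\ge\alpha\beta\,\frac{\gamma'-\gamma}{\bar\gamma-\gamma'} .
\]
Let $\gamma'\uparrow\gamma_*$ and apply part 1 of Theorem \ref{main}.

\emph{Part 2.} If an admissible solution exists at level $\gamma$, Lemma \ref{kernel}(ii) gives a fixed point in $\cP_\cN$. So $\mu(\gamma)\le1$. Apply \eqref{interp} with $\delta=0$, and let $\gamma$ tend to $\gamma_*$ through such levels. This gives $\mu(\gamma')\le1-\sigma(\gamma'-\gamma_*)$. The error bound follows from \eqref{rate}, because $\omega\ge\tanh\omega=\sqrt{1-\mu}$. Parts 1 and 2 together give the bounds on $\gamma_{(h)}$.

\emph{Part 3.} Let $\gamma'>\gamma_*$. Choose a level $\gamma<\gamma'$ that has an admissible solution. Let $X$ be the minimal one and $F$ its gain. In what follows, $Q$, $R_X$ and $\cM$ refer to level $\gamma$. Put $W=-R_{X,22}^{-1}R_{X,12}^\top$ and $K=F_2-WF_1$. By \eqref{square},
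\begin{equation}\label{graph}
\cM[X]\qf z=R_X^\sharp\qf{u_1-F_1x}\le0\quad\text{whenever }u_2=Kx+Wu_1 .
\end{equation}
By Lemma \ref{kernel}, $\ker X=\cN$ and $K=K_0$ on $\cN$.

We show that $K$ is stabilizing. Suppose not, and let $z=(x,0,Kx)$ be the solution in (S2). By (D) it is not unobservable, so $\E X\qf{x(0)}>0$. By \eqref{ito} and \eqref{graph},
\[
\tfrac d{dt}\,\E X\qf x=\E\big[R_X^\sharp\qf{F_1x}-Q\qf z\big]\le0,
\]
whereas $\E X\qf{x(l\theta)}=\lambda^l\,\E X\qf{x(0)}$ with $\lambda\ge1$. Hence $\lambda=1$, and $F_1x=0$ and $Q\qf z=0$ almost everywhere.

It follows that $z=(x,Fx)$ and $\cM[X]z=0$. Since $Q$ is nonnegative on $\{u_1=0\}$, we also have $z'^\top Qz=0$ for every $z'$ in that subspace. Let $z'$ have the same initial data as $z$, with $u_1'=0$ and with Player 2 using a stabilizing feedback. By \eqref{ito}, $\E\,x'^\top Xx$ is constant. It tends to zero along $t=l\theta$, because $\E|x(l\theta)|^2$ is constant and $\E|x'|^2\to0$. This contradicts $\E X\qf{x(0)}>0$.

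So \eqref{y1} is available for this pair $(K,W)$. Let $0<\delta<(\gamma'-\gamma)/c_1$. By \eqref{y1} and \eqref{graph}, $X+\delta Y_1\succ0$ satisfies \eqref{lmi} at level $\gamma'$. Thus $\cA^{\Sigma_{\gamma'}}\ne\emptyset$, and part 4 of Theorem \ref{main} shows that the limit is stabilizing. The converse implication was proved at the start.
\end{proof}

\section{Exactly Solvable Examples}\label{sec:ex}

The first two examples show that the bounds are optimal. In both, $N=1$, $p=1$ and $X^{(1)}=I$. The third concerns detectability.

\begin{example}[The breakdown bound and the square-root law]
Let $n=1$, $0<a<1$ and $\gamma>0$. Take
\[
dx=-\tfrac12x\,dt+(ax+u_1)\,dw,\qquad Q^\gamma\qf z=x^2-\gamma u_1^2+u_2^2 .
\]
Then $TZ$ exists exactly when $Z<\gamma$, and
\[
(TZ)(s)=\int_s^\infty e^{s-t}f(Z(t))\,dt,\qquad f(\zeta)=1+\frac{a^2\zeta}{1-\zeta/\gamma}.
\]
We have $TY\ge f(\min Y)$. Evaluating at a minimum point of $Y$ shows that constants suffice in the definition of $\mu$. Put $d=1+a^2-1/\gamma$ and $y=\Lambda(\zeta)=1-1/\zeta$. Then $\Lambda(f(\zeta))=a^2/(d-y)$, and $\zeta<\gamma$ means $d-y>a^2$. Minimizing $a^2/(y(d-y))$ gives $\mu=4a^2/d^2$ whenever $d>2a^2$.

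Choose $\gamma$ so that $d=2a\cos\phi$, where $0<\phi<\pi/2$ and $a<\cos\phi$. Then $\mu=\cos^{-2}\phi$. For as long as the iterates exist,
\[
\Lambda(X^{(j)})=a\,\frac{\sin(j-1)\phi}{\sin j\phi},
\]
and $X^{(j+1)}$ exists exactly when $\sin(j+1)\phi>a\sin j\phi$. Given $h\ge3$ and $\phi<\pi/h$, the iterate $X^{(h)}$ therefore exists for small $a$. So the constant in \eqref{break} cannot be lowered for any $h$.

Now fix $a=\frac12$. Then $\mu=(\frac54-\frac1\gamma)^{-2}$ near $\gamma=4$, so $\gamma_*=4$. As $\gamma\uparrow4$ we have $\phi\sim\sqrt{(4-\gamma)/8}$. The iterate $X^{(h)}$ exists whenever $(h+1)\phi<\pi$, because then, for $j<h$,
\[
2\sin(j+1)\phi\ge\sin j\phi+\sin(j+2)\phi>\sin j\phi .
\]
For $\gamma>4$ we have $d=\cosh\omega$ and $\Lambda(X^{(j)})=\frac12\sinh((j-1)\omega)/\sinh j\omega$. The error is of exact order $e^{-2j\omega}$, and $\omega\sim\sqrt{(\gamma-4)/8}$ as $\gamma\downarrow4$. So both square roots in Theorem \ref{threshold}, and the order $h^{-2}$, are attained in a single game.
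\end{example}

\begin{example}[The error bound]
Fix $h\ge1$, $\omega>0$ and $\lambda>0$, and put $s=\tanh\omega$. Let $n=r=m_2=h$ and $k^+=\min\{k+1,h\}$. Put $\lambda_k=1$ for $k<h$ and $\lambda_h=\lambda$. Take
\[
dx=-\tfrac12x\,dt+\sum_{k=1}^h\sqrt{\lambda_k}\,\big(\sqrt{1-s^2}\,x_k+s\,u_{2,k}\big)\,e_{k^+}\,dw_k,\qquad Q\qf z=|x|^2-u_1^2+|u_2|^2 .
\]
On constant diagonal matrices,
\[
T\diag(\zeta_k)=\diag\big(f(\lambda_k\zeta_{k^+})\big),\qquad f(\zeta)=\frac{1+\zeta}{1+s^2\zeta}<s^{-2}.
\]
Taking $Y=yI$ with $y\to\infty$ shows that $\mu\le1-s^2=\cosh^{-2}\omega$.

By the addition formulas, the iterates of $f$ satisfy $f^{h-1}(1)=s^{-1}\tanh h\omega$ and $f^{h-1}(s^{-2})=s^{-1}\coth h\omega$. The first diagonal entry of $X^{(h)}$ is $f^{h-1}(1)$. The last entry of $X_*$ lies between $f(\lambda)$ and $s^{-2}$, so its first entry tends to $f^{h-1}(s^{-2})$ as $\lambda\to\infty$. The relative error in this entry therefore tends to $1-\tanh^2h\omega=\cosh^{-2}h\omega$. So for every $h$ and $\omega$, the constant in \eqref{rate} is the best possible over games with $\mu\le\cosh^{-2}\omega$.
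\end{example}

\begin{example}[Detectability]\label{ex3}
Let $n=1$, $N=2$ and $q_{12}=q_{21}=q$. Take
\[
dx=(x+u_2)\,dt,\qquad Q\qf z=M(i)x^2-u_1^2+u_2^2,\qquad0\le M(i)\le1 .
\]
Then \eqref{lmi} holds with $K=-2$, $W=0$ and $Y=3$.

For $q=1$ and $(M(1),M(2))=(0,1)$ we have $p=2$ and $\cN=\{0\}$. So (D) holds, and the algorithm converges to the stabilizing solution. In regime 1 we have $C=0$ and $\hat A=\frac12$, so the argument for \eqref{nojump} rules out stochastic detectability. The iterate $X^{(1)}(\cdot,1)=0$ is not stabilizing. Hence the restriction $h\ge p$ in part 4 of Theorem \ref{main} cannot be dropped.

For $q=4$ and $M=0$, the shifted drift $\hat A=-1$ is stable, but (D) fails. All iterates vanish, while the stabilizing solution equals $2$. This is the case mentioned in Remark \ref{reading}.
\end{example}

\end{document}
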